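# The Chernoff bound for anomalous edges under fair independent labels is nearly exact on every graph

Claude

*Autonomous unpublished manuscript*

**Public summary**

- Label the vertices of any graph with nonnegative weights by fair coins. For every $u$, the probability that the anomalous edges weigh at most $u$ equals its Chernoff bound up to a quasi-polynomial factor.
- These p-values, or equivalently the numbers of cuts of weight at most $u$, can be approximated to any fixed relative error in randomized quasi-polynomial time.
- For labels permuted within evenly split degree classes of a bounded-degree graph, the same exponent is valid up to a sharp threshold.

**Abstract:** An edge is anomalous if its endpoints lie in different communities. For two communities assigned by independent fair coins, we prove that the lower tail of the anomalous weight equals its Chernoff bound up to a factor $\exp((\log n)^{O(1)})$. This holds for every $n$-vertex graph with nonnegative weights and every threshold. It yields a randomized quasi-polynomial approximation scheme for counting cuts of at most a given weight. The factor and the running time are polynomial when the threshold is at least a fixed fraction of the total weight and the Chernoff bound is exponentially small in $n$. The key result is that, in every zero-field ferromagnetic Ising model, the energy is within a polylogarithmic distance of its mean with at least inverse polynomial probability. For bounded degrees and evenly split degree classes, we also find the sharp range in which permuted labels always have the same tail exponent.

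**Keywords:** community structure; large deviations; Ising model; approximate counting; graph cuts

**2020 Mathematics Subject Classification:** 60F10; 05C80; 68W20; 82B20

## 1 Introduction

A division of a network into two communities is convincing when few edges join them. Tian and Feng [1] asked how few is enough. They kept the graph fixed and considered two null models, one with labels permuted within degree classes and one with independent labels. Under sparsity assumptions they proved asymptotic normality of the number of anomalous edges. For independent labels, normality has been characterized on arbitrary graphs [2, 3].

Pronounced communities, however, lie far outside the range of a central limit theorem. Their p-values are exponentially small, so neither the normal approximation nor direct simulation can evaluate them. The natural substitute is the Chernoff bound. For the lower tail it involves the partition function of a ferromagnetic Ising model, which Jerrum and Sinclair [4] showed how to approximate on every graph. Randall and Wilson [5] gave a corresponding sampler.

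The Chernoff bound is accurate only if the tilted distribution has mass near its mean. With three labels this fails on the complete graph, because of a first-order phase transition (see Ref. [6]). With two labels, a general graph can contain critical regions, dense regions and nearly frozen regions at the same temperature.

Earlier work covers parts of the problem. Karger's contraction method counts the cuts whose weight is within a constant factor of the minimum [7]. Local central limit theorems recover single coefficients of partition functions on bounded-degree graphs in zero-free regimes [8], including the Ising model at fixed magnetization [9]. Closest to our work, Guo and Jerrum [10] proved rapid mixing of the Ising random-cluster dynamics on every graph; see also Refs. [11, 12]. This excludes deep gaps in the distribution of the number of open edges. That number determines the energy only up to an error that can be a power of $n$, which is too coarse for counting.

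We prove the following.

- For fair independent labels, the Chernoff bound is exact up to a factor $\exp((\log n)^{O(1)})$, for all nonnegative weights and all thresholds (Theorem 2).
- The factor is $n^{O(1)}$ if the threshold is at least a fixed fraction of the total weight and the bound is exponentially small. Here the labels may also be biased in a common direction, under Assumption 1 (Theorem 3).
- The corresponding p-values can be approximated in quasi-polynomial and polynomial time, respectively (Corollary 1).
- For maximum degree $\Delta$ and evenly split degree classes, permuted labels have the same exponent when the anomalous fraction lies strictly between $(\Delta-2)/(2\Delta-2)$ and $1/2$. Below this range they need not (Theorem 4).

To our knowledge, no subexponential approximation scheme was known for the number of cuts below an arbitrary threshold in a general weighted graph.

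Section 2 defines the models, Section 3 contains the results and their proofs, and Section 4 discusses their scope.

## 2 The number of anomalous edges

We write $\mathbf 1(\cdot)$ for an indicator, $x_+=\max(x,0)$, and $\mathrm{KL}$ for relative entropy. The positive constants $c$ and $C$ may change from line to line.

Let $G_n$ be a graph on $[n]$ with weights $l_{ij}=l_{ji}\ge0$ and $l_{ii}=0$. Put $d_i=\sum_jl_{ij}$ and $L=\sum_{i<j}l_{ij}$. For a labeling $\sigma\in\{-1,1\}^n$, the weight of the anomalous edges is
$$V(\sigma)=\sum_{i<j}l_{ij}\mathbf 1(\sigma_i\ne\sigma_j).$$
For a simple graph this is their number.

In the *independent model*, the labels $Y_i$ are independent with $\mathbb P(Y_i=-1)=p_i\le1/2$, and $V^{(n)}=V(Y)$. The labels are *fair* if every $p_i=1/2$. In that case $2^n\mathbb P(V^{(n)}\le u)$ counts the vertex subsets whose cut weighs at most $u$. In the *permutation model*, $X$ is uniform among the labelings with a prescribed number of negative vertices in each degree class, and $U^{(n)}=V(X)$.

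The Chernoff bound for $\mathbb P(V^{(n)}\le u)$ is
$$\Psi(u)=\inf_{\beta\ge0}e^{\beta u}\,\mathbb Ee^{-\beta V^{(n)}}.$$

For symmetric couplings $J_{ij}\ge0$ with $J_{ii}=0$, let
$$H(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad h_i=\sum_jJ_{ij}\sigma_j,\qquad |J|=\sum_{i<j}J_{ij}.$$
The associated Ising model is
$$\mu(\sigma)=\mathbb P(Y=\sigma)e^{H(\sigma)}/Z,\qquad Z=\mathbb Ee^{H(Y)}.$$
Jensen's inequality gives $Z\ge1$. If $J_{ij}=\beta l_{ij}/2$, then $\beta V=|J|-H$, and
$$\mathbb P(V^{(n)}\le u)=e^{\beta u}\,\mathbb Ee^{-\beta V^{(n)}}\cdot\mathbb E_\mu\big[e^{\beta(V-u)}\mathbf 1(V\le u)\big].\tag{1}$$
Our task is therefore to find mass of $\mu$ in a short energy window.

## 3 Tail asymptotics

In Lemmas 1–4, the model has at most $n$ vertices, $n$ is sufficiently large, and $|J|\le n^3$. Each $p_i$ lies in $\{0\}\cup[\varepsilon,1/2]$. Constants may depend on $\varepsilon$, and they are absolute for fair labels.

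**Definition 1.** We say that $\mu$ *straddles* $k$ if $\mu(H\ge k)\ge n^{-8}$ and $\mu(H\le k)\ge n^{-8}$. Given $k$, put $I=k-\log Z$. Put $K=k$ for fair labels and $K=2|J|$ otherwise.

If $k=\mathbb E_\mu H$, then $(H-k)_+$ and $(k-H)_+$ have equal means and are at most $2n^3$. Hence
$$\mu(|H-k|\le1)<\tfrac12\quad\Longrightarrow\quad\min\{\mu(H>k),\mu(H<k)\}\ge\frac1{8n^3}.\tag{2}$$

For fair labels we use the Edwards–Sokal coupling [13]. Given $\sigma\sim\mu$, put each non-anomalous edge $e$ into a set $\omega$ independently with probability $1-e^{-2J_e}$. Then $\omega$ has law $\phi(\omega)\propto2^{\kappa(\omega)}\prod_{e\in\omega}(e^{2J_e}-1)$, where $\kappa$ counts components. Given $\omega$, the components have independent fair labels.

The first lemma is a form of the Swendsen–Wang spectral gap bound [10–12]. Its short proof follows Guo and Jerrum and uses the coupling of Ref. [14].

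**Lemma 1.** For fair labels and any set $\mathcal A$ of labelings, $p(\omega)=\mathbb P(\sigma\in\mathcal A\mid\omega)$ satisfies
$$\mathbb E[p(1-p)]\ge\frac{\mu(\mathcal A)\mu(\mathcal A^c)}{5n^4}.$$

**Proof.** For an edge set $A$, let $\partial A$ be its set of odd-degree vertices and $w(A)=\prod_{e\in A}\tanh J_e$. Put $Z_S=\sum_{\partial A=S}w(A)$. Let $\xi$ contain each edge $e$ independently with probability $\tanh J_e$.

The number of $A\subset\omega$ with $\partial A=S$ is either zero or the size of the cycle space of $\omega$. That size is proportional to $2^{|\omega|+\kappa(\omega)}$. Therefore
$$\sum_{\partial A=S}w(A)\,\mathbb P(A\cup\xi=\omega)\le Z_\emptyset\,\phi(\omega),\tag{3}$$
with equality for $S=\emptyset$. Summing over $\omega$ gives $Z_S\le Z_\emptyset$.

For every even edge set, fix an ordering obtained by concatenating closed trails. Draw independent even sets $A,A'$ with law $w/Z_\emptyset$. Obtain $A_j,A_j'$ by toggling the first $j$ edges of $A\triangle A'$ in both sets, or all its edges if there are fewer than $j$.

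Then $\partial A_j=\partial A_j'$ has at most two elements, and $w(A_j)w(A_j')=w(A)w(A')$. Moreover, $(A_j,A_j')$ determines $(A,A')$. Thus $\mathbb P(A_j=B)\le w(B)/Z_\emptyset$, and by (3) the law of $A_j\cup\xi$ is at most $n^2\phi$.

After reaching $A'\cup\xi$, resample $\xi$ one edge at a time. We obtain a path of at most $n^2$ sets between two independent samples of $\phi$. Each step changes at most one edge, and each set has law at most $n^2\phi$.

Adding an edge to $\omega$ conditions the labels on an event of probability at least $1/2$. So if a step changes the truth of $p>1/2$, the smaller of its two sets has $p\in[1/4,3/4]$. Writing $\gamma=\mathbb E[p(1-p)]$ and $b=\phi(p>1/2)$, we get $2b(1-b)\le16n^4\gamma/3$. Finally, $|\mu(\mathcal A)-b|\le2\gamma$, and $x(1-x)$ is 1-Lipschitz on $[0,1]$. ∎

The toggling argument, which originates in Ref. [4], also shows that $\mathbb EH(Y)^j/j!$ is nearly log-concave in $j$. This gives a first, coarse window.

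**Lemma 2.** If $\mu$ straddles $k\ge3600\log n$, then $\mu(|H-k|\le30\sqrt{k\log n})\ge n^{-33}$.

**Proof.** For a vertex set $S$, let
$$a_j(S)=\frac1{j!}\mathbb E\Big[H(Y)^j\prod_{i\in S}Y_i\Big],\qquad a_j=a_j(\emptyset),\qquad c_j=\frac1{j!}\mathbb E[H(Y)_+^j].$$
Join each vertex $i$ to a ghost vertex by an edge of weight $1-2p_i$. By expansion, $a_j(S)$ is a sum over multigraphs with $j$ ordinary edges, each ghost edge used at most once, and odd set $S$ when the ghost is ignored. An ordinary edge of multiplicity $m$ contributes $J_e^m/m!$. In particular $a_j(S)\ge0$.

Superpose two multigraphs with the same odd set. Let $F$ consist of their common ghost edges. Let $M$ consist of all their other edges, with parallel copies distinguished. Then $M$ is even.

Since $1/(m!m'!)=\binom{m+m'}m/(m+m')!$, the product $a_j(S)a_{j'}(S)$ is a sum over pairs $(M,F)$ with $j+j'$ ordinary edges. Each term is a weight depending only on $(M,F)$, times the number of $A\subset M$ with $j$ ordinary edges for which $A\cup F$ has odd set $S$.

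Start with such an $A$ for $a_{j_1}a_{j_2}$, and toggle the edges of $M$ along a fixed sequence of closed trails. The odd set always has at most two elements. The number of ordinary edges moves from $j_1$ to $j_2$ in steps of at most one. The current set and the step number determine $A$. Hence, for $j_1<j<j_2$,
$$a_{j_1}a_{j_2}\le(j_1+j_2+n+1)\sum_{|S|\le2}a_j(S)\,a_{j_1+j_2-j}(S).\tag{4}$$

For odd $j$, the inequality $a_j\ge0$ gives $a_j(S)\le\mathbb E|H(Y)|^j/j!\le2c_j$. For even $j\ge2$ we have $a_j\ge c_j$. Also, for $j\ge1$,
$$c_j/Z=\mathbb E_\mu\big[\mathbf 1(H>0)\,e^{-H}H^j/j!\big]\le1.\tag{5}$$

Put $s=30\sqrt{k\log n}\le k/2$. We may assume that both $\{H>k+s\}$ and $\{H<k-s\}$ have mass at least $n^{-8}/2$, since otherwise the lemma holds. For $2\le j\le n^3$ and $H\in[j,j+2)$, the Poisson weight in (5) is at least $cn^{-3/2}$. In addition, $a_0=1\ge e^{-2}Z\mu(H<2)$. By pigeonholing, there are even $j_1<k-s$ and $j_2>k+s-2$, both at most $n^3$, with $a_{j_1},a_{j_2}\ge n^{-13}Z$.

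Choose an odd $j$ with $|j-k|\le1$. Then (4) and (5) give $c_j/Z\ge n^{-32}$. When $H>0$ and $|H-k|>s$, the Poisson weight is at most
$$\exp\Big(-\frac{(H-j)^2}{2\max(H,j)}\Big)\le e^{-s^2/(4k)}\le n^{-34}.$$
The lemma now follows from (5). ∎

The next lemma narrows a window. If an energy gap existed, we could press the measure against it until its variance became small. Single-vertex fluctuations rule this out. The test statistic in the proof is of the type used by Chatterjee [15].

**Lemma 3.** There is a constant $C_*$ with the following property. Suppose that $\mu(|H-k|\le r)\ge e^{-R}$, where $r,R\ge1$. Let $0<\lambda\le1/4$, and put $q=R+2\lambda r+1$ and $\rho=q+10\log n$. If $I>0$ and
$$Ie^{-C_*K/I}\ge q/\lambda^2,\tag{6}$$
then $\mu(|H-k|\le2\rho)\ge e^{-\rho}$.

**Proof.** By (6), $q/\lambda\le I/4$ and $r\le I/8$. Since $I\le k\le|J|+r$, it follows that $I\le k\le K\le2n^3$. Suppose that the conclusion fails.

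*Step 1. A measure with small variance.* Choose a sign so that $Q=\pm(H-k)$ satisfies $\mu(0\le Q\le r)\ge e^{-R}/2$. For $\zeta\in[\lambda,2\lambda]$, let $\nu_\zeta\propto e^{-\zeta Q}\mathbf 1(Q\ge0)\mu$. Its normalizing constant is at least $e^{-q}$. Thus $\nu_\zeta\le e^q\mu$, and
$$0\le\mathrm{KL}(\nu_\zeta\|\mu)\le q-\zeta\,\mathbb E_{\nu_\zeta}Q.$$
So $0\le\mathbb E_{\nu_\zeta}Q\le q/\lambda$. The derivative of this mean in $\zeta$ is $-\mathrm{Var}_{\nu_\zeta}H$. Hence some $\nu=\nu_\zeta$ satisfies
$$\mathrm{Var}_\nu H\le q/\lambda^2,\qquad|\mathbb E_\nu H-k|\le I/4,\qquad\nu(Q\le2\rho)\le n^{-10}.\tag{7}$$

For the rest of the proof, expectations refer to $\nu$, and sums run over vertices with $p_i>0$. The measure $\nu$ is an Ising model with couplings $\theta J$, for some $\theta\in[1/2,3/2]$, conditioned on $Q\ge0$. Put
$$m_i=\tanh(b_i+\theta h_i),\qquad b_i=\tfrac12\log\frac{1-p_i}{p_i}.$$

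If both values of $\sigma_i$ give $Q\ge0$, its conditional mean given the other labels is $m_i$. If only one does and $|h_i|\le\rho$, then $Q\le2\rho$. Let $\partial_iF$ be half the difference of $F$ between $\sigma_i=1$ and $\sigma_i=-1$. For bounded $g$ vanishing outside $[-\rho,\rho]$, we obtain
$$\mathbb E[g(h_i)(\sigma_i-m_i)F]=\mathbb E[g(h_i)(1-m_i^2)\partial_iF]+O(n^{-10}\|g\|_\infty\|F\|_\infty).\tag{8}$$
Each use of (8) below has $\|F\|_\infty=O(n^3)$ and is summed over at most $n^2$ indices. The total error is $O(n^{-5})$, and we absorb it into the constants.

*Step 2. Many local fields are of moderate size.* Let $P_0$ be the law of $Y$. By (7),
$$\mathrm{KL}(\nu\|P_0)=\mathrm{KL}(\nu\|\mu)+\mathbb EH-\log Z\ge3I/4.$$
Tensorization of entropy [16] bounds the left side by the sum of the expected single-site conditional relative entropies. Each of these is at most $C$, and is at most $\theta^2h_i^2/2$ when both values of $\sigma_i$ are allowed. Hence
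$$\sum_i\mathbb E\min(h_i^2,1)\ge cI.\tag{9}$$

We also claim that, for all $y$ with entries in $[-1,1]$,
$$\sum_i\mathbb E\min(h_i^2,|h_i|)\le CK,\qquad\sum_{i<j}\min(J_{ij}^2,1)\le CK,\qquad\sum_{i<j}J_{ij}|y_iy_j|\le K+\sum_iy_i^2.\tag{10}$$
These are immediate if $K=2|J|$, so consider fair labels. Then $\log Z\le k=K$.

The second bound follows from $Z\ge\prod_{i<j}\cosh J_{ij}$, which holds because the even-subgraph expansion has nonnegative terms. The third is the Gibbs variational inequality for the product measure with means $|y_i|$, whose entropy relative to $P_0$ is at most $\sum_iy_i^2$.

For the first bound, note that $\sum_i\mathbb E\sigma_ih_i=2\mathbb EH\le3k$. On $\{|h_i|\le\rho\}$, (8) lets us replace $\sigma_ih_i$ by $h_i\tanh(\theta h_i)$. On $\{|h_i|>\rho\}$, we have $\sigma_ih_i=|h_i|$ except on an event of probability at most $e^{q-2\rho}\le n^{-10}$. This proves (10).

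Take $D=C_1K/I$ with $C_1$ large. By (10), $\sum_i\nu(|h_i|>D)\le CI/C_1$. So (9) gives
$$\sum_i\mathbb E\big[\min(h_i^2,1)\mathbf 1(|h_i|\le D)\big]\ge cI.\tag{11}$$
If $C_*\ge3C_1$, then (6) implies $e^{-3D}I\ge1$, and therefore $D+1\le\rho$.

*Step 3. A lower bound on the variance.* Let $f$ be $\tanh$ multiplied by a smooth cutoff with values in $[0,1]$. Choose the cutoff to equal $1$ on $[-D,D]$, to vanish outside $[-D-1,D+1]$, and to have its first two derivatives bounded by absolute constants. Put
$$T_i=f(h_i)(\sigma_i-m_i),\qquad T=\sum_iT_i,\qquad\varphi_i=f(h_i)(1-m_i^2).$$
Since $\partial_iH=h_i$, (8) and (11) give
$$\mathbb E[T(H-\mathbb EH)]=\sum_i\mathbb E\varphi_ih_i+O(n^{-5})\ge ce^{-3D}I.$$

For $i\ne j$, (8) replaces $\mathbb ET_iT_j$ by $\mathbb E[\varphi_i\partial_iT_j]$. This is $O(1)$ if $J_{ij}\ge1$. If $J_{ij}<1$, Taylor's formula gives
$$\partial_iT_j=J_{ij}\big[f'(h_j)(\sigma_j-m_j)-\theta\varphi_j\big]+O(J_{ij}^2).$$
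Applying (8) at $j$, with $|\partial_j\varphi_i|\le CJ_{ij}$, shows that $\mathbb E[\varphi_if'(h_j)(\sigma_j-m_j)]=O(J_{ij}+n^{-10})$. In both cases,
$$|\mathbb ET_iT_j|\le C\big(J_{ij}\mathbb E|\varphi_i\varphi_j|+\min(J_{ij}^2,1)+n^{-10}\big).$$
Both $T_i^2$ and $\varphi_i^2$ are at most $4\min(h_i^2,1)$. So (10), with $y=\varphi$, yields $\mathbb ET^2\le CK$.

By the Cauchy–Schwarz inequality, $\mathrm{Var}_\nu H\ge ce^{-6D}I^2/K$. Since $K/I\ge1$, this exceeds $Ie^{-C_*K/I}$ when $C_*$ is large. That contradicts (6) and (7). ∎

**Lemma 4.** Fix $D\ge1$. Suppose that $\mu$ straddles $k$, and that $k\le D\log n$ or $K\le DI$. Then
$$\mu(|H-k|\le C_D\log n)\ge n^{-C_D}.$$

**Proof.** For every $x$ we have $\mu(H\le x)\le e^x/Z$. Thus straddling implies
$$k\ge I\ge-8\log n,\tag{12}$$
and also $\mu(-9\log n\le H\le k)\ge n^{-9}$. This settles the case $k\le D'\log n$, for any fixed $D'\ge D$.

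In the remaining case $k\le K\le DI$. By Lemma 2, the first hypothesis of Lemma 3 holds with $r=30\sqrt{k\log n}$ and $R=33\log n$. Take $\lambda=a\sqrt{(\log n)/k}$. Then $q\le(34+60a)\log n$ and $q/\lambda^2\le DI(34+60a)/a^2$. So (6) holds for a large $a=a(D)$. Choosing $D'\ge\max(D,3600,16a^2)$ ensures $\lambda\le1/4$, and Lemma 3 applies. ∎

Lemma 4 does not cover nearly frozen models, in which $k$ is much larger than $I$. We handle these by contracting edges gradually. In the spirit of Karger's argument [7], a model that stays frozen must lose entropy very quickly, so it cannot stay frozen for long.

**Theorem 1.** There is an absolute constant $C$ such that, for fair labels, every $n\ge3$ and all couplings $J_{ij}\ge0$,
$$\mu\big(|H-\mathbb E_\mu H|\le C(\log n)^C\big)\ge n^{-C}.$$

**Proof.** By adding isolated vertices, we may assume that $n$ is large.

Comparison with the constant labeling gives $\mu(\sigma)\le e^{-(|J|-H(\sigma))}$. Consider the event that some edge with $J_e\ge n$ is anomalous. It has mass at most $2^ne^{-2n}$, and it contributes at most $2n2^ne^{-2n}$ to the mean of $|J|-H$. Conditioning on its complement contracts those edges and changes the mean of $H$ by at most $1$. We may therefore assume $|J|\le n^3$.

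Put $k=\mathbb E_\mu H$. We may also assume the conclusion of (2).

*Step 1. The contraction process.* Given $\sigma\sim\mu$, open each non-anomalous edge $e$ at an independent exponential time of rate $2J_e$. Let $\delta_j=(1+1/n)^{-j}$ for $0\le j\le N=\lceil4n\log n\rceil$. Let $\mathcal F_j$ record the open edges at times $1-\delta_0,\dots,1-\delta_j$.

By Bayes' formula, given $\mathcal F_j$ the labels are constant on open clusters. The cluster labels follow a fair Ising model $\mu_j$, whose couplings are $\delta_j$ times the total $J$-weights between clusters. Denote its energy and partition function by $H_j$ and $Z_j$. Let $a_j$ be $k$ minus the $J$-weight inside clusters, and put
$$k_j=\delta_ja_j,\qquad I_j=k_j-\log Z_j.$$
Then $H_j-k_j=\delta_j(H-k)$ and $I_j\le k_j\le n^3$.

We claim that
$$\mathbb E\big[\exp(I_j+k_j/n-I_{j-1})\mid\mathcal F_{j-1}\big]\le1.\tag{13}$$
Let $P$ be the conditional law of the set $\omega'$ of newly opened edges between old clusters. Let $P'$ be its law if the old clusters had independent fair labels instead. Put $x=a_{j-1}-a_j$ and $t=\delta_{j-1}-\delta_j=\delta_j/n$.

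For $\sigma$ constant on the new clusters, the likelihood of $\omega'$ is a function of $\omega'$ times $e^{-tH_j(\sigma)/\delta_j}$. For such $\sigma$ we also have $H_{j-1}=\delta_{j-1}(x+H_j/\delta_j)$. Summing over these labelings gives
$$\frac{P'(\omega')}{P(\omega')}=\frac{Z_{j-1}e^{-\delta_{j-1}x}}{Z_j}\,\mathbb E_0e^{-H_j/n},$$
where $\mathbb E_0$ uses fair labels on the new clusters. The last factor is at least $1$ by Jensen's inequality. The fraction equals $\exp(I_j+k_j/n-I_{j-1})$. Taking the expectation under $P$ proves (13).

By (13), Markov's inequality and a union bound, with probability at least $1-n^{-8}$,
$$I_i\ge I_j+\frac1n\sum_{l=i+1}^jk_l-11\log n\qquad\text{for all }i<j\le N.\tag{14}$$

*Step 2. Two stopping times.* Put $T=20\log n$. Let $\tau$ be the first $j$ with $k_j\le40T$ or $k_j\le20I_j$. It exists because $k_N\le1$.

Apply Lemma 1 to $\mathcal A=\{H>k\}$. The open set at time $1$ is the set $\omega$ of that lemma. By (2) and the concavity of $x(1-x)$, the variable $p_\tau=\mathbb P(\mathcal A\mid\mathcal F_\tau)$ satisfies $\mathbb E[p_\tau(1-p_\tau)]\ge1/(80n^7)$. Hence $\mu_\tau$ straddles $k_\tau$ with probability at least $2n^{-8}$.

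Let $\mathcal E\in\mathcal F_\tau$ be the event that $\mu_\tau$ straddles $k_\tau$ and that (14) holds for $j=\tau$ and all $i<\tau$. Then $\mathbb P(\mathcal E)\ge n^{-8}$.

Call stage $j$ *soft* if
$$I_j\ge(\log n)^{12}\qquad\text{and}\qquad k_j\le\frac{I_j\log I_j}{2C_*}.$$
Let $\varrho$ be the minimum of $\tau$ and the first soft stage. We show that, on $\mathcal E$,
$$\delta_\varrho\ge(\log n)^{-C},\qquad\text{and}\qquad\delta_\varrho/\delta_\tau\le(2I_\varrho)^{1/9}\ \text{ if }\varrho<\tau.\tag{15}$$

For $i<\tau$, put $y_i=T+n^{-1}\sum_{l=i+1}^{\tau-1}k_l$. By (12) at stage $\tau$ and (14), we have $I_i\ge y_i-2T$. In particular $y_i\le n^4$. The definition of $\tau$ gives
$$k_i>\max\{40T,\,20(y_i-2T)\}\ge10y_i.$$
Thus $y_{i-1}=y_i+k_i/n\ge(1+1/n)^9y_i$ for $1\le i<\tau$. Since $y_{\tau-1}=T$, it follows that
$$\delta_i/\delta_\tau\le y_i^{1/9}\qquad(i<\tau).\tag{16}$$
At a soft stage $y_i\le2I_i$, so the second part of (15) follows.

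By (16), at most $Cn\log\log n$ indices $i<\tau$ have $y_i<2(\log n)^{12}$. Now suppose that $1\le i<\varrho$ and $y_i\ge2(\log n)^{12}$. Then $I_i\ge y_i/2$, and stage $i$ is not soft. Hence $k_i\ge cy_i\log y_i$, which gives
$$\log y_{i-1}\ge(1+c/n)\log y_i.$$
As $1\le\log y_i\le4\log n$, there are at most $Cn\log\log n$ such indices too. So $\varrho\le Cn\log\log n$, which proves (15).

*Step 3. Narrowing the window.* On $\mathcal E$, Lemma 4 applies to $\mu_\tau$ with $D=800$. Therefore
$$\mathcal E'=\mathcal E\cap\{|H-k|\le C(\log n)/\delta_\tau\}$$
has probability at least $n^{-C}$. If at least half of this probability lies in $\{\varrho=\tau\}$, then (15) finishes the proof.

Otherwise, with probability at least $n^{-C}$,
$$\mathbb P(\mathcal E'\cap\{\varrho<\tau\}\mid\mathcal F_\varrho)\ge n^{-C}.$$
Fix such a history, and write $I=I_\varrho$. Stage $\varrho$ is soft. By (15), $\delta_\varrho\ge(\log n)^{-C}$ and
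$$\mu_\varrho(|H_\varrho-k_\varrho|\le r)\ge e^{-R},\qquad r=CI^{1/9}\log n,\quad R=C\log n.$$

Apply Lemma 3 with $\lambda=1/r$. By softness, the left side of (6) is at least $I^{1/2}$. The right side is at most $CI^{2/9}(\log n)^3$, which is smaller because $I\ge(\log n)^{12}$. Hence, given this history, $|H-k|\le C(\log n)/\delta_\varrho$ with probability at least $n^{-C}$. Averaging over these histories completes the proof. ∎

Our main result follows by tilting.

**Theorem 2.** There is an absolute constant $C$ such that, for fair labels, every $n\ge3$, all weights $l_{ij}\ge0$ and every $u\ge0$,
$$e^{-C(\log n)^C}\,\Psi(u)\le\mathbb P(V^{(n)}\le u)\le\Psi(u).$$

**Proof.** The upper bound is Markov's inequality, and equality holds for $u=0$. Let $u>0$, and let $r$ be the window radius in Theorem 1. Take $J_{ij}=\beta l_{ij}/2$. As $\beta$ increases, $\mathbb E_\mu V+r/\beta$ decreases continuously from $\infty$ to $0$. Choose $\beta$ so that
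$$\mathbb E_\mu V=u-r/\beta.\tag{17}$$
Theorem 1 gives $\mu(u-2r/\beta\le V\le u)\ge n^{-C}$. By (1), $\mathbb P(V^{(n)}\le u)\ge\Psi(u)e^{-2r}n^{-C}$. ∎

Let $N(u)$ be the number of vertex subsets with cut weight at most $u$. The function $\log(2^n\Psi)$ is concave and nonnegative at $0$. Theorem 2 therefore says that *$\log N$ is within $C(\log n)^C$ of a concave function, on every graph*. In particular,
$$N(\alpha u)\le\big(e^{C(\log n)^C}N(u)\big)^\alpha\qquad(\alpha\ge1).$$
For a connected graph and $u$ just below the minimum cut, this is a weaker form of Karger's bound. The point is that it holds at every $u$.

In the range most relevant to community testing, the loss is only polynomial. Fix $\varepsilon>0$.

**Assumption 1.** Each $p_i$ lies in $\{0\}\cup[\varepsilon,1/2]$.

**Assumption 2.** The threshold satisfies $u\ge\varepsilon L>0$.

**Assumption 3.** The Chernoff bound satisfies $\Psi(u)\le e^{-\varepsilon n}$.

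For $u\le\mathbb EV^{(n)}$, the bounded differences estimate [16] gives $\Psi(u)\le\exp(-2(\mathbb EV^{(n)}-u)^2/\sum_id_i^2)$. So Assumption 3 holds, with a smaller $\varepsilon$, whenever $u\le\mathbb EV^{(n)}-\varepsilon L$ and $\sum_id_i^2\le L^2/(\varepsilon n)$. This degree condition covers regular graphs of any density, and bounded-degree simple graphs without isolated vertices. The tilted Ising model may be critical or ordered.

**Theorem 3.** Under Assumptions 1–3, for $n\ge3$,
$$n^{-C_\varepsilon}\Psi(u)\le\mathbb P(V^{(n)}\le u)\le\Psi(u).$$

**Proof.** Since $\mathbb P(V^{(n)}=0)\ge2^{-n}$, we may take $n$ large. Let $r=C_D\log n\ge1$ be the radius in Lemma 4 for $D=2/\varepsilon^2$. Choose $\beta$ by (17), and put $u'=u-r/\beta$ and $k=\mathbb E_\mu H$.

By convexity, $\beta$ attains the infimum defining $\Psi(u')$. Hence
$$I=-\log\Psi(u')\ge-\log\Psi(u)\ge\varepsilon n.$$
Also $2^{-n}e^{\beta u'}\le\Psi(u')\le1$, so $\beta u\le2n$. Therefore $K\le\beta L\le2n/\varepsilon\le DI$.

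By (2) and Lemma 4, $\mu(|H-k|\le r)\ge n^{-C}$. We conclude from (1) as before. ∎

We now use two known algorithms for zero-field ferromagnetic Ising models with arbitrary nonnegative couplings. The partition function has a fully polynomial randomized approximation scheme [4]. The Gibbs distribution can be sampled to total variation error $\xi$ in time polynomial in $n$ and $1/\xi$ [5]. Biased labels reduce to this case by adding a ghost vertex and merging into it the vertices with $p_i=0$.

**Corollary 1.** Given rational input and $\xi\in(0,1)$, a randomized algorithm estimates $\mathbb P(V^{(n)}\le u)$ within a factor $1\pm\xi$, with probability at least $3/4$. Its running time is polynomial in the input length and $1/\xi$, multiplied by

(i) $\exp(C(\log n)^C)$ for fair labels, arbitrary nonnegative weights and arbitrary $u\ge0$;

(ii) $n^{C_\varepsilon}$ under Assumptions 1–3.

**Proof.** For $u=0$, the probability factors over connected components. Let $u>0$. A minimizer in $\Psi(u)$ satisfies $\beta u\le n\log2$. Rounding it up to a multiple of $1/u$ increases the objective by a factor at most $e$. Estimating the objective at $\beta=0,1/u,\dots,n/u$ thus finds a $\beta$ for which it is at most $10\Psi(u)$.

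For this $\beta$, the last factor in (1) is the mean of a $[0,1]$-valued variable, and it is at least $\mathbb P(V^{(n)}\le u)/(10\Psi(u))$. Theorems 2 and 3 bound the number of samples needed to estimate it to relative error $\xi/3$. Estimate the partition function to the same accuracy and multiply. ∎

Finally, we turn to permuted labels. Here no analogue of Corollary 1(i) is to be expected: even deciding whether the p-value is positive is NP-hard, by the hardness of minimum bisection in regular graphs [17]. The next theorem shows how far the two null models agree. In its statement, $V^{(n)}$ and $\Psi$ refer to fair labels.

**Theorem 4.** Fix $\Delta\ge3$. Consider simple graphs with degrees in $[1,\Delta]$, and let the permutation model split each degree class as evenly as possible. Write $u=(1-\theta)L/2$.

(i) For fixed $\varepsilon\in(0,1)$, uniformly in the graph and in $0\le\theta\le(1-\varepsilon)/(\Delta-1)$,
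$$\log\mathbb P(U^{(n)}\le u)=\log\Psi(u)+O\big(\sqrt n(\log n)^{3/2}\big).$$

(ii) For each fixed $\theta\in(1/(\Delta-1),1)$, there are $c>0$ and $\Delta$-regular graphs with $n\to\infty$ such that
$$\mathbb P(U^{(n)}\le u)\le e^{-cn}\,\mathbb P(V^{(n)}\le u).$$

**Proof.** (i) The labeling $X$ is distributed as $Y$ conditioned on an event of probability at least $(n+1)^{-\Delta}$. This gives the upper bound.

For the lower bound we use three classical inequalities for zero-field ferromagnets with coupling $J=\beta/2$ on each edge.

- On an edge, $\mathbb E_\mu\sigma_i\sigma_j\ge\tanh J$ [18].
- For any $i,j$, $\mathbb E_\mu\sigma_i\sigma_j$ is at most the sum of $(\tanh J)^{|\gamma|}$ over self-avoiding paths $\gamma$ from $i$ to $j$ [19].
- Any sum $M$ of labels satisfies $\mathbb E_\mu e^{tM}\le\exp(t^2\mathbb E_\mu M^2/2)$ [20].

Let $s=C_2\sqrt{n\log n}$ and $u_1=u-\Delta^2s$. Choose $\beta$ by (17), with $u_1$ in place of $u$. Either $\beta\le1/\Delta$, or the first inequality gives $\tanh J\le1-2\mathbb E_\mu V/L=\theta+o(1)$. In both cases $(\Delta-1)\tanh J\le1-\varepsilon/2$ for large $n$.

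By the other two inequalities, the label sum $M_d$ of each degree class is sub-Gaussian with variance parameter $O(n)$. For large $C_2$, the event $\{\max_d|M_d|>s\}$ thus removes at most half of the mass guaranteed by Theorem 1. Tilting back as in (1), and using $\beta=O(1)$, we find that fair labels satisfy $V\le u_1$ and $\max_d|M_d|\le s$ with probability at least $\Psi(u)e^{-Cs}$.

Changing at most $\Delta s$ labels produces the prescribed counts and increases $V$ by at most $\Delta^2s$. This map is at most $(n+1)^{\Delta s}$-to-one, which proves (i).

(ii) Put $\chi=\sup_{J\ge0}(J\theta-\log\cosh J)$. The supremum is attained only at $J_*=\operatorname{artanh}\theta$. In the $\Delta$-regular pairing model with $n$ even, a fixed bisection has $j$ crossing edges with probability
$$\binom Lj^2\frac{j!\,((L-j-1)!!)^2}{(2L-1)!!}\qquad(L-j\text{ even}).$$
By Stirling's formula, the sum over $j\le u$ is at most $n^Ce^{-\chi L}$. The pairing is simple with probability bounded away from zero, and is locally tree-like with high probability. Markov's inequality therefore provides locally tree-like simple graphs with $\mathbb P(U^{(n)}\le u)\le n^Ce^{-\chi L}$.

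For such graphs, $L^{-1}\log Z$ converges to the Bethe value [21]. That value strictly exceeds $\log\cosh J$ when $(\Delta-1)\tanh J>1$, and in particular at $J_*$. Moreover, $L^{-1}\log Z$ is 1-Lipschitz in $J$ and is always at least $\log\cosh J$. Hence, for large $n$,
$$-L^{-1}\log\Psi(u)=\sup_{J\ge0}\big(J\theta-L^{-1}\log Z\big)\le\chi-c.$$
Theorem 2 completes the proof. ∎

## 4 Discussion

Under fair independent labels, the significance of a small anomalous count is determined, up to a quasi-polynomial factor, by a ferromagnetic Ising partition function. This requires no sparsity, no convergence of graph statistics and no correlation decay. As with any label-randomization test, the resulting p-value is valid for a division specified without looking at the edges. A division optimized on the same graph needs a further correction for selection.

Theorem 4 limits the passage between the two null models of Ref. [1]. For evenly split degree classes, they have the same tail exponent on all graphs of maximum degree $\Delta$ when $0\le\theta<1/(\Delta-1)$. Beyond that threshold their p-values can differ by an exponential factor.

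Two questions remain open here. First, we have not shown that the loss in Theorem 2 is polynomial on every graph. The probability in Theorem 1 is already inverse polynomial, so a window of radius $O(\log n)$ would suffice. That would give a fully polynomial randomized approximation scheme for counting cuts below any threshold. Second, biased labels are covered only under Assumptions 1–3, and it would be useful to remove these conditions.
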